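# Ergodic and mixing solutions of controlled martingale problems with a prescribed stationary distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controlled martingale problem on a compact space whose test functions form an algebra. No uniqueness is assumed. Each feasible point $\mu$ of the linear program for the average cost is known to be the marginal of a stationary relaxed solution. We prove that this solution can be chosen ergodic exactly when the $L^1(\mu)$-closure of the generator annihilates only constants. More generally, the closure determines a measure-preserving flow that is a factor of every stationary solution with marginal $\mu$. An ergodic, weakly mixing, mixing or Kolmogorov solution exists exactly when this flow has the same property. Among the stationary solutions with marginal $\mu$, a single one minimizes all pathwise average costs in the convex order.

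*Key words and phrases.* Average cost, martingale problems, linear programming, ergodicity, mixing.

## 1. Introduction

This paper asks which feasible points of the linear program of Stockbridge (1990b) can be observed along a single trajectory. That program minimizes $\int c\,d\mu$ over the distributions $\mu$ of state and control that satisfy $\int Af\,d\mu=0$. Every such $\mu$ is the marginal of a stationary solution [Echeverría (1982), Stockbridge (1990a)], so it describes *expected* frequencies. Proposition 5.1 of Stockbridge (1990b) adds that an optimal cost is incurred on almost every path. This can fail for any other cost, or when the program has a side constraint. However, $\mu$ may have many stationary solutions, and one may hope to choose a good one.

We determine when this is possible, under conditions (i)–(iii) of Section 2. Let $m$ be the state marginal of $\mu$. An ergodic solution with marginal $\mu$ exists if and only if, for test functions $f_n$,

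$$f_n\to f\ \text{in }L^1(m),\quad Af_n\to0\ \text{in }L^1(\mu)\quad\Longrightarrow\quad f\text{ is constant}.\tag{1.1}$$

This follows from a structure theorem. The largest skew-adjoint part of the closure of $A$ generates a flow that every stationary solution with marginal $\mu$ must follow. We construct a solution whose remote past and remote future have nothing in common beyond this flow.

The closest earlier work is the existence of optimal ergodic solutions, which rests on extremality; see Bhatt and Borkar (1996) and the survey of Borkar (2005). Extremality is sufficient for an ergodic solution but far from necessary. Its relation to irreducibility for Dirichlet forms is studied by Albeverio, Kondratiev and Röckner (1997). For finite models, pathwise constraints are treated through communicating classes by Ross and Varadarajan (1991). We know of no earlier necessary and sufficient condition for general martingale problems, even without control.

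Several of our tools have precedents. Theorem 3.1 is analogous to the equivalence of the relaxed and curvewise definitions of $BV$ functions [Ambrosio and Di Marino (2014)], and to the single test plan of Pasqualetto (2022). Its proof adjoins a sign to the state, as is done for Markov chains by Diaconis, Holmes and Neal (2000). Making a process Markov at selected times is a familiar operation [Boubel and Juillet (2022), Athreya, Borkar and Gadhiwala (2023), Pitcho (2026)]. Lemma 4.4 is modeled on the deterministic part of a Markov operator [Foguel (1969)].

Section 2 sets up the model. Section 3 identifies the flow common to all stationary solutions, and Section 4 proves the structure theorem. Section 5 shows that the control can be computed from the history of the state. Section 6 treats pathwise costs and initial distributions, and Section 7 gives examples.

## 2. The model

*Dynamics.* Let $E$ be a compact metric space and $U$ a locally compact, complete, separable metric space. Let $A:\mathscr D\to C(E\times U)$ be linear and satisfy:

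(i) $\mathscr D$ is a dense subalgebra of $C(E)$, $1\in\mathscr D$ and $A1=0$.

(ii) For each $u$, the operator $f\mapsto Af(\cdot,u)$ satisfies the positive maximum principle.

(iii) There are a continuous $\psi:U\to[1,\infty)$ and constants $a_f$ with $|Af(x,u)|\le a_f\psi(u)$.

Let $\Gamma$ be the set of $\mu\in\mathscr P(E\times U)$ with $\int\psi\,d\mu<\infty$ and $\int Af\,d\mu=0$ for all $f\in\mathscr D$. Fix $\mu\in\Gamma$, with state marginal $m$. Functions on $E$ are also regarded as functions on $E\times U$, and $\sigma$-fields are compared modulo null sets.

*Paths.* Let $\Omega$ be the standard Borel space of pairs $(X,\Lambda)$, where $X:\mathbb R\to E$ is càdlàg and $\Lambda=\Lambda_t(du)\,dt$ is a measure on $\mathbb R\times U$ with each $\Lambda_t\in\mathscr P(U)$. The shift is denoted by $\theta_t$, so that $X(s)\circ\theta_t=X(s+t)$. For an interval $T$, let $\mathscr F_T$ be generated by the restriction of $(X,\Lambda)$ to $T$. Put

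$$J_{s,t}(g)=\int_s^t\int_U g(X(r),u)\,\Lambda_r(du)\,dr .$$

**2.1 Definition.** A probability on $\mathscr F_T$ is a *solution* on $T$ if, for all $f\in\mathscr D$ and $s<t$ in $T$,

$$E\big[f(X(t))-f(X(s))-J_{s,t}(Af)\mid\mathscr F_{T\cap(-\infty,s]}\big]=0 .$$

It is *dominated* if there is a constant $C$ such that

$$E[f(X(t))]\le C\int f\,dm,\qquad E[J_{s,t}(g)]\le C(t-s)\int g\,d\mu$$

for all $s<t$ and all Borel $f,g\ge0$. It *has marginal* $\mu$ if both relations are equalities with $C=1$. We write $S(\mu)$ for the convex set of shift-invariant solutions on $\mathbb R$ with marginal $\mu$.

We rely on the following result of Stockbridge (1990a), which Kurtz and Stockbridge (1998, Theorem 2.2) extended to unbounded $\psi$. As usual, we take a càdlàg modification and extend the stationary process to negative times.

**2.2 Theorem.** *Under* (i)–(iii), *$S(\mu)$ is nonempty for every $\mu\in\Gamma$.*

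*The closed generator.* Let $\bar A$ be the closure of $\{(f,Af):f\in\mathscr D\}$ in $L^1(m)\times L^1(\mu)$. It may be multivalued. By $L^1$ approximation, under every dominated solution,

$$f(X(t))-J_{0,t}(g)\ \text{ is a martingale for each }(f,g)\in\bar A.\tag{2.1}$$

Set

$$N=\{f\in L^1(m):(f,0)\in\bar A\},\qquad\mathscr I=\{B\in\mathscr B(E):\chi_B\in N\}.$$

Condition (1.1) says that $N$ consists of the constants.

## 3. The flow common to all solutions

The aim of this section is to show that any pathwise identity shared by all stationary solutions is visible in $\bar A$. Say that $(f,g)\in L^1(m)\times L^1(\mu)$ *holds along* $P\in S(\mu)$ if

$$f(X(t))-f(X(0))=J_{0,t}(g)\quad P\text{-a.s. for each }t>0 .$$

**3.1 Theorem.** *There is $P_0\in S(\mu)$ such that every pair that holds along $P_0$ belongs to $\bar A$.*

**Proof.** Consider the pairs $(h,k)\in L^\infty(m)\times L^\infty(\mu)$ with $|h|,|k|\le\frac12$ and

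$$\int k\,A\varphi\,d\mu=\int h\varphi\,dm\qquad\forall\,\varphi\in\mathscr D.\tag{3.1}$$

They form a weak* compact metrizable set. Let $(h_n,k_n)$ be dense in it. By the Hahn–Banach theorem, $(f,g)\in\bar A$ if and only if $\int k_ng\,d\mu=\int h_nf\,dm$ for all $n$. We construct one solution for each of these equations.

Fix $(h,k)=(h_n,k_n)$. Enlarge the state to $(x,\sigma)\in E\times\{-1,1\}$ and the control to $(u,r)\in U\times[0,2]$. For $F(x,\sigma)=\varphi_0(x)+\sigma\varphi_1(x)$ with $\varphi_0,\varphi_1\in\mathscr D$, define

$$A'F=A[F(\cdot,\sigma)](x,u)+r\,[F(x,-\sigma)-F(x,\sigma)]=A\varphi_0+\sigma A\varphi_1-2r\sigma\varphi_1 .$$

This operator satisfies (i)–(iii). Define a distribution $\mu'$ as follows. Draw $(x,u)$ from $\mu$, choose $\sigma$ with probability $(1+\sigma k(x,u))/2$, and set

$$r=\frac{1+\sigma h(x)}{2(1+\sigma k(x,u))}\in[0,\tfrac32].$$

Summing over $\sigma$ gives, for all $f\in L^1(m)$ and $g\in L^1(\mu)$,

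$$\int\sigma g\,d\mu'=\int kg\,d\mu,\qquad\int2r\sigma f\,d\mu'=\int hf\,dm.\tag{3.2}$$

By (3.1) and (3.2), $\int A'F\,d\mu'=0$. Theorem 2.2 therefore provides a stationary solution $((X,\Sigma),\Lambda')$ for $A'$ with marginal $\mu'$. Discarding the sign $\Sigma$ and the control $r$ leaves a law $P_n\in S(\mu)$.

Suppose that $(f,g)$ holds along $P_n$. The process $Y(t)=f(X(0))+J_{0,t}(g)$ is continuous, adapted and of integrable variation, and $Y(t)=f(X(t))$ a.s. for each $t$. Put

$$K(t)=\int_0^t\int2r\,\Sigma(s)\,\Lambda'_s(du\times dr)\,ds .$$

Taking $F=\sigma$ shows that $M=\Sigma+K$ is a martingale, bounded on $[0,1]$. Hence

$$E[Y(1)M(1)-Y(0)M(0)]=E\int_0^1M\,dY .$$

Subtract the ordinary product formula for $YK$ and use (3.2):

$$E[Y(1)\Sigma(1)-Y(0)\Sigma(0)]=E\int_0^1\Sigma\,dY-E\int_0^1Y\,dK=\int kg\,d\mu-\int hf\,dm .$$

The left side vanishes because $(X,\Sigma)$ is stationary. Thus $(f,g)$ satisfies the $n$th equation. A pair that holds along $P_0=\sum_{n\ge1}2^{-n}P_n$ holds along every $P_n$, so it belongs to $\bar A$. □

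We keep this $P_0$ for the rest of the paper.

**3.2 Corollary.** *If $f\in N$, then $(f,0)$ holds along every $P\in S(\mu)$. If $(f,0)$ holds along $P_0$, then $f\in N$. Consequently $\mathscr I$ is a $\sigma$-field and $N=L^1(\mathscr I,m)$.*

**Proof.** For $f\in N$, the process $f(X(t))$ is a martingale by (2.1), and its distribution does not depend on $t$. Equality in Jensen's inequality for $z\mapsto(1+z^2)^{1/2}$ gives $f(X(t))=f(X(0))$ a.s. The second statement is a case of Theorem 3.1. For the last, note that $(f,0)$ holds along $P_0$ exactly when $(\chi_{\{f>a\}},0)$ does for every $a$. □

We next pass from conserved quantities to quantities that evolve deterministically. A *conservative part* of $\bar A$ is a pair $(H,L)$, where $H$ is a closed subspace of $L^2(m)$ and $L$ is a skew-adjoint operator in $H$ whose graph lies in $\bar A$.

**3.3 Theorem.** *There is a conservative part $(H_0,L_0)$ that extends all others. It has the following properties.*

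(a) *$H_0=L^2(\mathscr K,m)$ for a $\sigma$-field $\mathscr K\supset\mathscr I$. The group $V_t=e^{tL_0}$ is induced by a measure-preserving flow on the measure algebra of $(\mathscr K,m)$, whose invariant $\sigma$-field is $\mathscr I$.*

(b) *For every $P\in S(\mu)$, $f\in H_0$ and $t\in\mathbb R$, we have $f(X(t))=V_tf(X(0))$ $P$-a.s.*

(c) *If $f\in L^2(m)$ and, for every $t\in\mathbb R$, $f(X(t))$ is $P_0$-a.s. a function of $X(0)$, then $f\in H_0$.*

**Proof.** Define $H_0$ to be the set of functions described in (c), and define $V_tf$ by $f(X(t))=V_tf(X(0))$ $P_0$-a.s. The space $H_0$ is a closed sublattice of $L^2(m)$ containing the constants, so it equals $L^2(\mathscr K,m)$ for some $\mathscr K$. By stationarity,

$$V_tf(X(s))=f(X(t+s))=V_{t+s}f(X(0)).$$

Thus $V_t$ is a group of isometries of $H_0$. It is strongly continuous by Theorem A.1. It preserves constants and lattice operations, so it is induced by a flow. Corollary 3.2 shows that its fixed vectors are exactly $N\cap L^2(m)$. This proves (a).

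The generator $L_0$ of $V_t$ is skew-adjoint by Stone's theorem. For $f$ in its domain, the identity $V_tf-f=\int_0^tV_sL_0f\,ds$ says that $(f,L_0f)$ holds along $P_0$. By Theorem 3.1, $(H_0,L_0)$ is a conservative part.

Now let $(H,L)$ be any conservative part and let $P\in S(\mu)$. For $s\ge0$ define contractions $T_s:H\to L^2(P)$ by $T_sf=E[f(X(s))\mid\mathscr F_{(-\infty,0]}]$. They are strongly continuous in $s$. For $f$ in the domain of $L$, (2.1) gives

$$T_sf=f(X(0))+\int_0^sT_rLf\,dr .$$

Hence $s\mapsto T_se^{(t-s)L}f$ has derivative zero on $[0,t]$, and so

$$E[f(X(t))\mid\mathscr F_{(-\infty,0]}]=e^{tL}f(X(0)).$$

The right side has the same $L^2$ norm as $f(X(t))$. Therefore $f(X(t))=e^{tL}f(X(0))$ a.s. This extends to all $f\in H$ by density, and to $t<0$ by stationarity and the group property. The choice $L=L_0$ gives (b). The choice $P=P_0$ shows that $(H_0,L_0)$ extends $(H,L)$. □

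We call $(\mathscr K,m,V_t)$ the *forced flow* of $\mu$. It depends only on $\bar A$, and by (b) it is a factor of every $P\in S(\mu)$.

## 4. Solutions that retain only the forced flow

The goal of this section is to construct a solution with no long-term memory other than the forced flow. We do this by erasing the past at the points of a Poisson process.

**4.1 Definition.** For $P\in S(\mu)$, let $\mathscr C(P)$ be the $\sigma$-field of events which, for every $t$, agree $P$-a.s. both with an event of $\mathscr F_{(-\infty,t]}$ and with an event of $\mathscr F_{[t,\infty)}$. By Theorem 3.3(b), $\mathscr C(P)\supset X(0)^{-1}\mathscr K$. We call $P$ *forgetful* if equality holds.

Let $P\in S(\mu)$. A *block law* for $P$ is a solution $R$ on $[0,\infty)$ with marginal $\mu$ under which $X$ has the same distribution as under $P$. The restriction of $P$ is one example. Let $R_x$ be a regular conditional distribution of $R$ given $X(0)=x$.

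Let $\pi=\{t_i:i\in\mathbb Z\}$ be an increasing sequence with $t_i\to\pm\infty$ as $i\to\pm\infty$. Define a law $R^\pi$ on $\Omega$ by the following two requirements.

- Each $X(t_i)$ has distribution $m$.
- Given $\mathscr F_{(-\infty,t_i]}$, the path on $[t_i,t_{i+1}]$ is a translate of a sample from $R_{X(t_i)}$ on $[0,t_{i+1}-t_i]$.

These requirements are consistent, since $X(t)$ has distribution $m$ under $R$ for every $t$. Kolmogorov's extension theorem gives a unique such law, and it depends measurably on $\pi$. Let $Q$ be the average of $R^\pi$ when $\pi$ is a Poisson process of rate $\lambda>0$.

**4.2 Lemma.** $Q\in S(\mu)$.

**Proof.** Under $R^\pi$, each block is distributed as a translate of an initial segment of $R$. Hence $R^\pi$ has marginal $\mu$. Let $t_i\le s<t\le t_{i+1}$. The block is conditionally independent of $\mathscr F_{(-\infty,t_i]}$ given $X(t_i)$. So the conditional mean of $f(X(t))-f(X(s))-J_{s,t}(Af)$ given $\mathscr F_{(-\infty,s]}$ equals its conditional mean given $\mathscr F_{[t_i,s]}$, which is zero. Adding over blocks shows that $R^\pi$ is a solution.

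Both properties survive averaging over $\pi$. Finally, translating $\pi$ translates $R^\pi$, so $Q$ is shift-invariant. □

**4.3 Theorem.** *If $P_0\ll P$, then $Q$ is forgetful, for every block law and every $\lambda>0$. In particular, forgetful solutions exist. On any bounded time interval they approximate every member of $S(\mu)$ in total variation.*

**Proof.** Let $\xi$ be bounded and $\mathscr C(Q)$-measurable. Choose uniformly bounded $\mathscr F_{[n,\infty)}$-measurable versions $\xi_n$ of $\xi$, and put $\xi^+=\limsup_n\xi_n$. This version is $\mathscr F_{[t,\infty)}$-measurable for every $t$.

Let $G(t,x)$ be the mean of $\xi^+$ when the block construction is started at time $t$ from the state $x$, with a fresh Poisson process on $(t,\infty)$. The function $G$ is bounded and jointly measurable.

Work on the space carrying both $\pi$ and the path. Fix $a\in\mathbb R$, and let $\tau_1<\tau_2$ be the first two points of $\pi$ after $a$. Given the points and the path up to $\tau_i$, the conditional mean of $\xi^+$ is $G(\tau_i,X(\tau_i))$. But $\xi$ also has an $\mathscr F_{(-\infty,a]}$-measurable version, so it equals this conditional mean. Thus

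$$\xi=G(\tau_1,X(\tau_1))=G(\tau_2,X(\tau_2))\quad\text{a.s.}\tag{4.1}$$

The pair $(\tau_1,\tau_2)$ has a positive density on $\{a<s<t\}$. Given $\pi$, the state process on $[\tau_1,\tau_2]$ is distributed as under $P$. Since $a$ is arbitrary, (4.1) implies that for Lebesgue-almost every $(s,t)\in\mathbb R^2$,

$$G(s,X(s))=G(t,X(t))\quad P\text{-a.s.}$$

By Fubini's theorem there is a bounded random variable $\zeta$ such that

$$\zeta=G(t,X(t))\quad P\text{-a.s., for almost every }t.\tag{4.2}$$

Hence $\zeta\circ\theta_{-t}$ is $P$-a.s. a function of $X(0)$ for almost every $t$. The functions of $X(0)$ form a closed subspace of $L^2(P)$, and $t\mapsto\zeta\circ\theta_{-t}$ is continuous. The same is therefore true for every $t$.

In particular $\zeta=f(X(0))$ for some bounded $f$, and $f(X(t))=\zeta\circ\theta_t$ is $P$-a.s. a function of $X(0)$ for every $t$. Since $P_0\ll P$, Theorem 3.3(c) gives $f\in H_0$.

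Now take $a=0$. The interval $[0,\tau_1]$ lies in a single block, so given $\pi$, the state process on it is distributed as under $P$. Also $\tau_1$ has a density. By (4.1) and (4.2), $\xi=f(X(0))$ a.s. Thus $Q$ is forgetful.

For the last assertion, let $P'\in S(\mu)$. Take $P=(1-\varepsilon)P'+\varepsilon P_0$, with its own restriction as block law. On an interval of length $\ell$, the total variation distance between $Q$ and $P'$ is at most $\varepsilon+\lambda\ell$. □

The next lemma shows why $\mathscr C(P)$ governs the ergodic properties of $P$. By the *Pinsker $\sigma$-field* of a flow we mean the largest factor on which its time-one map has entropy zero. A flow is *Kolmogorov* if this $\sigma$-field is trivial.

**4.4 Lemma.** *Let $P\in S(\mu)$. If $\xi\in L^2(P)$ is orthogonal to $L^2(\mathscr C(P))$, then $\xi\circ\theta_t\to0$ weakly as $|t|\to\infty$. The invariant and Pinsker $\sigma$-fields of $P$ are contained in $\mathscr C(P)$.*

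**Proof.** Let $W$ be the closed subspace of those $\xi$ for which $\xi\circ\theta_t\to0$ weakly as $t\to\infty$. It is enough to test this convergence against the translates of $\xi$. Hence $\xi\in W$ exactly when the even function $t\mapsto E[\xi\cdot\xi\circ\theta_t]$ tends to zero. The same space $W$ is thus obtained with $t\to-\infty$.

Put $H_-=\bigcap_tL^2(\mathscr F_{(-\infty,t]})$ and $H_+=\bigcap_tL^2(\mathscr F_{[t,\infty)})$. If $\xi\perp H_-$ and $\zeta\in L^2(\mathscr F_{(-\infty,a]})$, then as $t\to\infty$,

$$|E[(\xi\circ\theta_t)\,\zeta]|\le\big\|E[\xi\mid\mathscr F_{(-\infty,a-t]}]\big\|_2\,\|\zeta\|_2\to0 .$$

Such $\zeta$ are dense, so $H_-^\perp\subset W$. Likewise $H_+^\perp\subset W$. Therefore $W$ contains the closure of $H_-^\perp+H_+^\perp$, which is $(H_-\cap H_+)^\perp=L^2(\mathscr C(P))^\perp$.

If $\xi$ is invariant, then $\xi-E[\xi\mid\mathscr C(P)]$ is invariant and lies in $W$, so it vanishes. The statement about the Pinsker $\sigma$-field follows from Theorem A.3, applied to $\mathscr F_{(-\infty,0]}$ and to $\mathscr F_{[0,\infty)}$. □

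We can now prove the main result. A flow on a trivial $\sigma$-field has all four properties named in it.

**4.5 Theorem.** *Assume* (i)–(iii) *and let $\mu\in\Gamma$.*

(a) *A forgetful solution has invariant $\sigma$-field $X(0)^{-1}\mathscr I$, and its Pinsker $\sigma$-field is that of the forced flow.*

(b) *For each of the properties "ergodic", "weakly mixing", "mixing" and "Kolmogorov", the following are equivalent: some member of $S(\mu)$ has the property; the forced flow has it; every forgetful solution has it.*

(c) *$S(\mu)$ has an ergodic member if and only if* (1.1) *holds.*

**Proof.** Let $Q$ be forgetful. By Theorem 3.3(b), the restriction of the shift to $\mathscr C(Q)$ is the forced flow. Part (a) now follows from Lemma 4.4 and Theorem 3.3(a).

Each of the four properties passes to factors. So if one member of $S(\mu)$ has it, the forced flow has it.

Conversely, suppose that the forced flow has the property. The ergodic and Kolmogorov cases follow from (a). For the other two, split $L^2(Q)$ into the invariant subspaces $L^2(\mathscr C(Q))$ and its orthogonal complement. By Lemma 4.4, each correlation function of $Q$ is a correlation function of the forced flow plus a term tending to zero. Hence $Q$ inherits weak mixing or mixing. Since forgetful solutions exist, (b) is proved.

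Finally, the forced flow is ergodic exactly when $\mathscr I$ is trivial. By Corollary 3.2 this is (1.1). □

## 5. Controls computed from the state

If only the marginal matters, the control can be taken to be a function of the present state [Bhatt and Borkar (1996), Kurtz and Stockbridge (1998)]. Example 7.1 shows that such controls can destroy ergodicity. The history-dependent controls of Stockbridge (1990b, Section 4) do suffice. If a Poisson clock is available, a short stretch of history is enough.

**5.1 Proposition.** (a) *There is a member of $S(\mu)$ which is a factor of a forgetful solution and in which $\Lambda_t$ is a fixed function of $(X(t+s))_{s\le0}$. It has each of the four properties in Theorem* 4.5 *that the forced flow has.*

(b) *For every $\lambda>0$, there is a forgetful solution in which $\Lambda_t$ depends only on the time since the last point of a Poisson process of rate $\lambda$ and on the states visited since that point.*

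**Proof.** (a) Take a forgetful solution and put $W_t=(X(t+s))_{s\le0}$. Disintegrate the measure $\phi\mapsto E\int_0^1\int\phi(W_t,u)\Lambda_t(du)\,dt$ with respect to its first coordinate, and call the resulting kernel $\eta$. With $\hat\Lambda_t=\eta(W_t,\cdot)$, stationarity gives

$$E\int\!\!\int\phi(t,W_t,u)\,\hat\Lambda_t(du)\,dt=E\int\!\!\int\phi(t,W_t,u)\,\Lambda_t(du)\,dt\tag{5.1}$$

for all Borel $\phi\ge0$. Thus $(X,\hat\Lambda)$ has marginal $\mu$.

A bounded function $\xi$ of $W_s$ is a function of $(t,W_t)$ for $t\ge s$. By (5.1), $E[\xi J_{s,t}(Af)]$ is unchanged when $\hat\Lambda$ replaces $\Lambda$. The past of $(X,\hat\Lambda)$ at time $s$ is generated by $W_s$, so $(X,\hat\Lambda)$ is a solution. It is a factor of the original solution, and Theorem 4.5 gives the last assertion.

(b) Work under $P_0$, and now let $W_t$ be the path of $X$ on $[0,t]$. Disintegrate $e^{-t}P_0(d\omega)\Lambda_t(du)\,dt$, $t\ge0$, with respect to $(t,W_t)$. This gives a control $\hat\Lambda_t=\eta(t,W_t,\cdot)$ satisfying (5.1) on $[0,\infty)$. As in (a), the law of $(X,\hat\Lambda)$ is a solution with marginal $\mu$, and so it is a block law for $P_0$. Apply Theorem 4.3. □

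## 6. Pathwise costs and initial distributions

We now return to the control problem. Let $c\in L^1(\mu)$. Under any $P\in S(\mu)$, the pathwise average cost

$$Z_c=\lim_{t\to\infty}t^{-1}J_{0,t}(c)$$

exists by Theorem A.2. Let $\bar c$ be the $\mathscr I$-measurable function with $\int_B\bar c\,dm=\int_{B\times U}c\,d\mu$ for all $B\in\mathscr I$.

**6.1 Theorem.** (a) *Under every $P\in S(\mu)$, $E[Z_c\mid X(0)^{-1}\mathscr I]=\bar c(X(0))$. Under a forgetful solution, $Z_c=\bar c(X(0))$ a.s. Hence, for all $c\in L^1(\mu)$ and all convex $\Phi\ge0$, every forgetful solution attains*

$$\min_{P\in S(\mu)}E^P[\Phi(Z_c)]=\int\Phi(\bar c)\,dm .$$

(b) *Countably many constraints $Z_{c_i}\le\kappa_i$ hold almost surely under some $P\in S(\mu)$ if and only if $\bar c_i\le\kappa_i$ $m$-a.e. for all $i$.*

(c) *$Z_c$ is a.s. constant under some $P\in S(\mu)$ if and only if $\bar c$ is constant. It is a.s. constant under every $P\in S(\mu)$ if and only if $c-\int c\,d\mu$ lies in the $L^1(\mu)$-closure of the range of $A$.*

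**Proof.** For $B\in\mathscr I$, the event $\{X(0)\in B\}$ is invariant by Corollary 3.2. Hence

$$E[\chi_B(X(0))Z_c]=E[J_{0,1}(\chi_Bc)]=\int_{B\times U}c\,d\mu .$$

Since $Z_c$ is invariant, Theorem 4.5(a) and Jensen's inequality complete the proof of (a). Part (b) and the first half of (c) follow from (a).

Let $\alpha=\int c\,d\mu$. For $f\in\mathscr D$, the martingale property and the boundedness of $f$ give $E[Z_{Af}\mid\mathscr F_{(-\infty,0]}]=0$. By Lemma 4.4, $Z_{Af}$ is measurable with respect to this $\sigma$-field, so $Z_{Af}=0$. The map $g\mapsto Z_g$ is an $L^1$ contraction. Thus $Z_c=\alpha$ a.s. whenever $c-\alpha$ lies in the closure of the range.

If it does not, there is $k\in L^\infty(\mu)$ that annihilates the range but not $c-\alpha$. After subtracting a constant and rescaling, we may assume $\int k\,d\mu=0$ and $|k|\le1$. Then $\mu^\pm=(1\pm k)\mu\in\Gamma$, and $\int c\,d\mu^+\ne\int c\,d\mu^-$. Choose $P^\pm\in S(\mu^\pm)$. The solution $(P^++P^-)/2$ belongs to $S(\mu)$, and $Z_c$ is not constant under it. □

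If $\mu$ minimizes $\int c\,d\mu$ over $\Gamma$, no such $k$ exists. Part (c) therefore contains Proposition 5.1 of Stockbridge (1990b), and identifies exactly when its conclusion holds.

The next theorem extends Corollary 5.2 of that paper from one cost to all costs. It also shows that nonstationary solutions gain nothing as long as they are dominated. We make no claim about undominated ones.

**6.2 Theorem.** *The following are equivalent.*

(a) *Condition* (1.1) *holds.*

(b) *For every Borel set $B$ with $0<m(B)<1$, some dominated solution on some interval $[0,T]$ has $X(0)\in B$ and $X(T)\notin B$ with positive probability.*

(c) *For every $\nu\in\mathscr P(E)$ with a bounded density relative to $m$, there is a dominated solution on $[0,\infty)$ with initial distribution $\nu$ such that $t^{-1}J_{0,t}(g)\to\int g\,d\mu$ a.s. for each $g\in L^1(\mu)$.*

(d) *For some dominated solution on $[0,\infty)$, $t^{-1}J_{0,t}(g)\to\int g\,d\mu$ a.s. for each bounded continuous $g$.*

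**Proof.** Assume (a), and take an ergodic $P\in S(\mu)$. If $P\{X(0)\in B,\,X(T)\notin B\}=0$ for all $T>0$, then stationarity makes $\{X(0)\in B\}$ invariant, so $m(B)\in\{0,1\}$. This gives (b). Weighting $P$ by $(d\nu/dm)(X(0))$ gives (c), and (c) implies (d).

Suppose that (a) fails, and choose $B\in\mathscr I$ with $0<m(B)<1$. Under any dominated solution, $\chi_B(X(t))$ is a $\{0,1\}$-valued martingale, and hence is constant in time. So (b) fails.

Suppose that (d) held nevertheless. Replacing $B$ by its complement if necessary, assume $p=P\{X(0)\in B\}>0$. For bounded continuous $g\ge0$,

$$p\int g\,d\mu=\lim_{t\to\infty}t^{-1}E[\chi_B(X(0))J_{0,t}(g)]\le C\int_{B\times U}g\,d\mu .$$

This forces $m(B)=1$, a contradiction. □

## 7. Examples

**7.1 Example** (*history is needed, and so is $L^1$*). Let $E=\mathbb R/\mathbb Z$, $U=\{-1,1\}$ and $Af=uf'$ on $C^\infty(E)$. For a continuous probability density $p$, let $\mu=p(x)\,dx\times\frac12(\delta_{-1}+\delta_1)$.

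If $f_n\to f$ in $L^1(m)$ and $\int|f_n'|p\,dx\to0$, then $f$ is constant on each component of $\{p>0\}$. Conversely, cutting off near the ends of a component, where $p$ is small, shows that its indicator lies in $N$. So $\mathscr I$ is generated by these components.

If $(f,g)\in\bar A$ and $g$ depends only on $x$, then comparing $u=1$ with $u=-1$ gives $g=0$. Hence $L_0=0$ and $\mathscr K=\mathscr I$. Thus $S(\mu)$ has a Kolmogorov member if $\{p>0\}$ is connected, and no ergodic member otherwise.

A control that depends only on the present state and has marginal $\mu$ must equal $\frac12(\delta_{-1}+\delta_1)$. Under it $X$ never moves, so it is never ergodic.

Now let $p$ be proportional to $|\sin2\pi x|^{1/2}$. There is no ergodic solution. Yet $\int p^{-1}dx<\infty$, so $\int|f_n'|^2p\,dx\to0$ implies $\int|f_n'|\,dx\to0$. The $L^2$ version of (1.1) therefore holds, and it is not the right criterion.

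**7.2 Example** (*a constrained optimum*). Let $E=\mathbb R^2/\mathbb Z^2$, with coordinates $(x,y)$, and let $U=\{1,2\}$. Put $Af(\cdot,1)=\partial_xf$ and $Af(\cdot,2)=\beta\,\partial_yf$, where $\beta>0$. Let $\mu$ give mass $\frac12$ to the uniform distribution on $\{y=0\}$ with $u=1$, and mass $\frac12$ to the uniform distribution on $\{x=0\}$ with $u=2$.

If $c\ge0$ vanishes exactly on the support of $\mu$, then $\mu$ is the unique optimum subject to the constraint that each control be used half the time. The obvious solution picks one circle at random and stays on it. It violates the constraint on every path.

For $(f,g)\in\bar A$, the approximating functions converge uniformly on both circles. So the restrictions $f_1,f_2$ of $f$ are absolutely continuous, with $f_1(0)=f_2(0)$. Condition (1.1) follows, and a forgetful solution meets the constraint on almost every path.

For $f$ in the domain of $L_0$, we have $L_0f=(f_1',\beta f_2')$, and hence $V_tf=(f_1(\cdot+t),f_2(\cdot+\beta t))$. Since $V_tf$ remains in the domain, $f_1(t)=f_2(\beta t)$ for all $t$. If $\beta$ is irrational, $f$ is constant, and there is a Kolmogorov solution. If $\beta=j/l$ with positive integers $j,l$, then $e^{2\pi i(jx+ly)}$ is a nonconstant eigenfunction of every solution, and none is weakly mixing.

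**7.3 Example** (*switching between vector fields*). Let $E$ be a compact connected Riemannian manifold and $U$ a finite set. Let $Af(\cdot,u)=b_uf$ for smooth vector fields $b_u$. Suppose that $\mu=\sum_up_u\,\mathrm{vol}\times\delta_u\in\Gamma$, where the densities $p_u$ are merely integrable and bounded away from zero. If $(f,g)\in\bar A$ and $g$ depends only on $x$, then $b_uf=g$ as distributions for every $u$.

Suppose that the Lie algebra generated by the $b_u$ spans every tangent space. Each $f\in N$ is annihilated by this algebra and so is constant. Hence $\mu$ has an ergodic solution.

Next, the differences $b_u-b_v$ annihilate the domain of $L_0$, and hence $H_0$. If a smooth field $Y$ annihilates $H_0$, then so does $[b_u,Y]$, because on the domain of $L_0$,

$$[b_u,Y]f=b_u(Yf)-Y(L_0f)=0 .$$

Thus the ideal generated by the differences annihilates $H_0$. If this ideal spans every tangent space, then $\mu$ has a Kolmogorov solution.

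These two bracket conditions are familiar from random switching at given rates [Bakhtin and Hurth (2012)]. Here it is the stationary distribution that is given.

**7.4 Example** (*no control, rough coefficients*). On a torus, let $\mathcal Lf=\operatorname{tr}(a\nabla^2f)+b\cdot\nabla f$, where $a$ is symmetric and nonnegative definite. Let $m$ be a probability with $a,b\in L^1(m)$ and $\int\mathcal Lf\,dm=0$ for all smooth $f$.

Take the possible values of $(a,b)$ as the control space, with $\psi=1+|a|+|b|$. Let $\mu$ be the image of $m$ under $x\mapsto(x,a(x),b(x))$. Then $S(\mu)$ is the set of stationary solutions for $\mathcal L$ with marginal $m$. By Theorem 4.5, one of them is ergodic exactly when the $L^1(m)$-closure of $(\mathcal L,C^\infty)$ has only constants in its kernel.

For $a=0$, Smirnov (1994) represents the divergence-free field $b\,m$ as a superposition of curves. The criterion decides when a single ergodic measure on integral curves of $b$, with marginal $m$, will do.

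## APPENDIX

We record the standard facts used above. Here $\theta_t$ is a jointly measurable measure-preserving flow on a standard probability space.

**A.1 Theorem.** *For $\xi\in L^2$, the map $t\mapsto\xi\circ\theta_t$ is continuous into $L^2$.*

**A.2 Theorem** (ergodic theorem). *If $\xi\in L^1$, then $t^{-1}\int_0^t\xi\circ\theta_s\,ds$ converges a.s. and in $L^1$ to the conditional expectation of $\xi$ given the invariant $\sigma$-field.*

We apply this to $\xi=J_{0,1}(c)$. The integral then differs from $J_{0,t}(c)$ by at most $J_{0,1}(|c|)+J_{t,t+1}(|c|)$, which is $o(t)$ a.s. and in $L^1$.

**A.3 Theorem** [Rokhlin and Sinai; see Rokhlin (1967), Section 12]. *Suppose that the $\sigma$-fields $\theta_n^{-1}\mathscr A$, $n\in\mathbb Z$, are monotone in $n$ and together generate the whole $\sigma$-field. Then their intersection contains the Pinsker $\sigma$-field of $\theta_1$.*
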